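\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{fullpage}
\usepackage{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{remark}[thm]{Remark}
\newenvironment{proof}{{\bf Proof.} }{\hfill$\blacksquare$}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Zi}{Z_{\rm inc}}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\diag}{diag}

\title{Global phase-locking for a Kuramoto model with Hebbian interactions.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Kuramoto oscillators whose couplings follow a Hebbian rule with learning rate $\mu$ and damping $\alpha$. Bronski, He, Li, Liu, Sponseller and Wolbert showed that doubling the angles sends the fixed points of this model to those of the classical Kuramoto model and preserves their index. We prove a global form of their theorem. Consider the complete graph on $N$ vertices and fix $\beta<4/\pi$. If the spread of the natural frequencies is at most $\min(\beta\sqrt{N\mu},\,c\mu/\alpha)$, where $c>0$ depends on $N$ and $\beta$, then almost every solution converges to a fixed point lying over the stable classical one. The constant $4/\pi$ is within $2.7\%$ of optimal for every $N$. On a connected graph for which the classical model with identical frequencies has finitely many fixed points modulo rotation, a similar condition makes every solution converge.
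\end{abstract}

{\bf A stable phase-locked state need not be the state that a network reaches. With Hebbian couplings, oscillators that drift past one another may never build the connections that would lock them. We show that this effect has its own frequency scale. Locked states exist up to frequency differences of order $\mu/\alpha$, but when the damping $\alpha$ is small they lose control of the global dynamics at differences of order $\sqrt\mu$. For the all-to-all network, in the limit of small damping, we determine to within three percent the largest frequency spread that guarantees locking from almost all initial phases and couplings.}

\section{Introduction}

Let $G$ be a connected graph with $N\ge2$ vertices and $E$ edges, and let $N(i)$ be the set of neighbors of $i$. The Kuramoto model with Hebbian interactions is
\begin{align}
\begin{split}
\dot\theta_i={}&\omega_i+\sum_{j\in N(i)}\gamma_{ij}\sin(\theta_j-\theta_i),\\
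\dot\gamma_{ij}={}&\mu\cos(\theta_i-\theta_j)-\alpha\gamma_{ij},
\end{split}
\label{eqn:Hebb}
\end{align}
where $\alpha,\mu>0$ and each edge carries one coupling $\gamma_{ij}=\gamma_{ji}$. We compare it with the classical model
\begin{equation}
\dot\psi_i=\omega_i+\frac{\mu}{2\alpha}\sum_{j\in N(i)}\sin(\psi_j-\psi_i).
\label{eqn:Kur}
\end{equation}
Seliger, Young and Tsimring \cite{SYT} noticed that locked states of (\ref{eqn:Hebb}) satisfy a Kuramoto equation in the doubled angles $\psi=2\theta$. The main theorem of Bronski et al.\ \cite{B} says that, on any graph, the fixed points of (\ref{eqn:Hebb}) and (\ref{eqn:Kur}) correspond in this way and have unstable manifolds of equal dimension. That theorem is local. Indeed, the simulations in \cite{B} show three oscillators that fail to lock even though a stable fixed point exists.

The earlier work closest to the global problem is as follows.
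\begin{itemize}
\item For identical oscillators, Gushchin, Mallada and Tang \cite{GMT} prove that every solution approaches the set of fixed points, on any graph. Their argument uses a potential which is no longer bounded below when the frequencies differ.
\item Ha, Noh and Park \cite{HNP} obtain synchronization estimates, including bounds on the phase diameter for nonidentical oscillators, under restrictions on the initial data. Yoon and Kuehn \cite{YK} give sufficient conditions for complete and antipodal synchronization in an adaptive Kuramoto model.
\item Criteria for the linear stability or the existence of locked states are given in \cite{Do,Kas,Bac}. Drifting solutions are studied in \cite{SYT,JM,Ber}. In particular, \cite{SYT} finds numerically the boundary at which drift disappears for two oscillators, and for one oscillator next to a cluster.
\item For the classical all-to-all model, Ha and Ryoo \cite{HR} prove that almost every solution locks when the edge weight exceeds $1.6\max|\omega_i-\omega_j|$. They use the expansion of phase volume near incoherent states.
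\end{itemize}
We know of no earlier theorem giving convergence from almost all initial data for nonidentical Hebbian oscillators with general $N$. Theorem \ref{thm:main} gives one, for all ratios of the two time scales.

We pass to a rotating frame, so that $\sum\omega_i=0$. For a set $S$ of vertices let $\omega(S)=\sum_{i\in S}\omega_i$, and let $\partial S$ be the set of edges leaving $S$. We measure frequencies by
\[
\|\omega\|=\max_{0<|S|<N}\frac{|\omega(S)|}{|\partial S|},
\]
and write $\lambda$ for the largest eigenvalue of the graph Laplacian. For the complete graph $K_N$ we have $\lambda=N$ and $N\|\omega\|\le\max|\omega_i-\omega_j|$. Our condition for locking is
\begin{equation}
\|\omega\|\le\min\Big(\beta\sqrt{\mu/\lambda},\ c\,\mu/\alpha\Big),\qquad \beta<\frac4\pi=1.2732\ldots,
\label{eqn:cond}
\end{equation}
where $c=c(G,\beta)>0$ is not explicit. Under (\ref{eqn:cond}) almost every solution on $K_N$ converges to a stable fixed point. If instead $G$ is any graph for which (\ref{eqn:Kur}) with $\omega=0$ has finitely many fixed points modulo rotation, then every solution converges.

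Both terms in (\ref{eqn:cond}) are needed. There are no fixed points when $\|\omega\|>\mu/(2\alpha)$. We also construct stable drifting solutions on $K_N$, for small $\alpha$, which show that $4/\pi$ cannot be replaced by any number larger than
\begin{equation}
\beta_*=\frac1{\max F}=1.3069\ldots,\qquad F(g)=e^{-g^2/2}\int_0^ge^{t^2/2}\,dt.
\label{eqn:Dawson}
\end{equation}
Here $\max F$ is $\sqrt2$ times the maximum $0.54104\ldots$ of Dawson's integral.

\section{Main Results}

We identify phases that differ by a common rotation. Thus $\theta$ lies in the torus $\T=\R^N/(2\pi\mathbb Z^N+\R{\bf 1})$, whose universal cover is ${\bf 1}^\perp$. Orient the edges, let $B$ be the $N\times E$ incidence matrix, and put
\[
\phi=B^T\theta,\qquad \kappa=\mu/\alpha,\qquad k=\gamma/\kappa,\qquad r=\cos\phi-k.
\]
Functions of $\phi$ act edge by edge, and $|\cdot|$ is the Euclidean norm. Define
\[
V(\theta)=-\frac14\sum_e\cos2\phi_e,\qquad
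U(\theta,k)=V(\theta)+\frac{|r|^2}2=\sum_e\Big(\frac{k_e^2}2-k_e\cos\phi_e+\frac14\Big).
\]
Then (\ref{eqn:Hebb}) becomes
\begin{equation}
\dot\theta=\omega-\kappa\nabla_\theta U,\qquad \dot k=-\alpha\nabla_kU=\alpha r.
\label{eqn:grad}
\end{equation}
Every solution enters the compact set $X=\T\times[-2,2]^E$ and stays there, so we work in $X$. On the cover, after a rescaling of $k$, (\ref{eqn:grad}) is the gradient flow of $H=\kappa U-\omega\cdot\theta$, and
\begin{equation}
\dot H=-D,\qquad D=|\dot\theta|^2+\mu|r|^2.
\label{eqn:diss}
\end{equation}

We use the following facts about a real analytic function $\Phi$ and its gradient flow.
\begin{itemize}
\item Near a critical point $x_0$ we have $|\Phi-\Phi(x_0)|\le C|\nabla\Phi|^{1+\vartheta}$ for some $\vartheta>0$. Every bounded trajectory converges \cite{Loj}.
\item A fixed point is Lyapunov stable if and only if it is a local minimum of $\Phi$ \cite{AK}. It is asymptotically stable if and only if it is also an isolated fixed point.
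\item The solutions that converge to fixed points with a positive Jacobian eigenvalue form a null set. This follows from the center-stable manifold theorem \cite{Shub}.
\end{itemize}

The classical model (\ref{eqn:Kur}) is the gradient flow of $H_0(\psi)=-\omega\cdot\psi-\frac\kappa2\sum_e\cos(B^T\psi)_e$, and
\[
H=\tfrac12H_0(2\theta)+\tfrac\kappa2|r|^2.
\]
Since $(2\theta,r)$ are analytic coordinates on the cover, the critical points of $H$ and $H_0$ correspond. The correspondence preserves index, nullity, isolation and local minimality. Doubling has degree $2^{N-1}$ on $\T$. We therefore recover the theorem of \cite{B}, together with nonlinear stability in the degenerate case.

\begin{obs}\label{obs}
The fixed points of (\ref{eqn:Hebb}) are the pairs $(\theta,\kappa\cos\phi)$ for which $2\theta$ is a fixed point of (\ref{eqn:Kur}). There are $2^{N-1}$ of them over each classical fixed point. Corresponding fixed points have equally many positive eigenvalues and equally many zero eigenvalues. One is Lyapunov stable, or asymptotically stable, exactly when the other is.
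\end{obs}

For global questions $H$ is not enough, because $\omega\cdot\theta$ is not a function on the torus. We replace this term by a periodic one and absorb the error in the dissipation $D$. The idea is in the spirit of the Bakaev--Guzh method for pendulum-like systems \cite{LPS}. Our periodic term depends on the couplings as well as the phases.

Fix $0<\beta<4/\pi$. Through Lemma \ref{lem:null} we assume that $\delta>0$ satisfies
\begin{equation}
\|\omega\|\le\kappa\delta\le\beta\sqrt{\mu/\lambda}.
\label{eqn:delta}
\end{equation}
The positive constants $c,C$ depend only on $G$ and $\beta$. The symbol $o(\cdot)$ refers to $\delta\to0$, uniformly in $\alpha,\mu,\omega$ subject to (\ref{eqn:delta}). We set
\[
\Lambda=\min(\kappa,\sqrt\mu),\qquad m=\min(\kappa,\alpha).
\]
Thus $\Lambda=\sqrt\mu$ if $\alpha\le\kappa$, and $\Lambda=\kappa$ otherwise. For $\delta\le1$ we have $\kappa\delta\le C\Lambda$.

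By the max-flow min-cut theorem there is $f\in\R^E$ with $Bf=\omega$ and $|f_e|\le\|\omega\|$ for all $e$. Let $h(x)$ be the multiple of $\tanh(j\cos x)$ for which $h(x)\cos x$ has mean one. As $j\to\infty$ we have $\max|h|\to\pi/2$, so we can fix $j$ with $\beta\max|h|<2$. This is the source of the constant $4/\pi$. For scalars $x,k$ put
\[
s(x,k)=\int_0^x\big[1-h(t)(\cos t-k)\big]\,dt.
\]
The function $h(t)\cos t$ is even and $\pi$-periodic, and $h$ integrates to zero between consecutive multiples of $\pi$. Hence $s$ is $2\pi$-periodic in $x$, and
\begin{equation}
s(x,\cos x)=0\quad\text{for }x\in\tfrac\pi2\mathbb Z.
\label{eqn:szero}
\end{equation}
We define a function on $X$ by
\[
L=\kappa U-\sum_ef_es(\phi_e,k_e)\quad\text{if }\alpha\le\kappa,\qquad\qquad L=\kappa U\quad\text{if }\alpha>\kappa.
\]

\begin{lem}\label{lem:L}
Along every solution $\dot L\le-cD+C\Lambda^2\delta^2$ and $\Lambda|\nabla U|\le2\sqrt D+C\Lambda\delta$.
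\end{lem}

\begin{proof}
By (\ref{eqn:diss}), $\kappa\dot U=-D+\omega\cdot\dot\theta=-D+f\cdot\dot\phi$. If $\alpha>\kappa$, this is at most $-D+C\Lambda\delta\sqrt D$. If $\alpha\le\kappa$, then
\[
\dot L=-D+\sum_ef_eh(\phi_e)r_e\dot\phi_e-\alpha\sum_ef_e\,\partial_ks(\phi_e,k_e)\,r_e.
\]
Since $|\dot\phi|\le\sqrt\lambda|\dot\theta|$, the first sum is at most
\[
\beta\max|h|\,\sqrt\mu|r|\,|\dot\theta|\le\tfrac12\beta\max|h|\,D.
\]
The last term is at most $C\mu\delta|r|\le C\Lambda\delta\sqrt D$. In both cases Young's inequality gives the first claim. The second follows from $\kappa\nabla_\theta U=\omega-\dot\theta$ and $\nabla_kU=-r$.
\end{proof}

The critical set of $U$ is $Z=\{r=0,\ \nabla V=0\}$. It lies over the fixed points of (\ref{eqn:Kur}) with $\omega=0$. By compactness and the \L ojasiewicz inequality, $U$ has finitely many critical values, and one exponent $\vartheta$ works near all of $Z$. Write $Z_w=Z\cap\{U=w\}$. Fix $\sigma<1$ with $\sigma(1+\vartheta)>1$, and let
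\[
M=\{x\in X:\ |\nabla U(x)|\le\delta^\sigma\}.
\]
For small $\delta$ this is a disjoint union of compact sets $M_w$, one for each critical value, and
\begin{equation}
\operatorname{dist}(\cdot,Z_w)=o(1),\qquad U=w+o(\delta)\qquad\text{on }M_w.
\label{eqn:inM}
\end{equation}
For small $\delta$, Lemma \ref{lem:L} also gives
\begin{equation}
\sqrt D\ge\tfrac14\Lambda|\nabla U|,\qquad \dot L\le-cD,\qquad \dot L\le-c\Lambda|\nabla U|\,|\dot\theta|\qquad\text{outside }M.
\label{eqn:outM}
\end{equation}

\begin{lem}\label{lem:level}
Let $\delta$ be small. For each solution there is a critical value $w$, called its level, with the following properties. The solution visits $M$ at arbitrarily large times, all its late visits are to $M_w$, and $|U-w|\le C\delta$ for large $t$. If $Z_w$ is finite, the solution converges to a fixed point in $M_w$.
\end{lem}

\begin{proof}
The function $L$ is bounded, and $\dot L\le-c\Lambda^2\delta^{2\sigma}$ outside $M$. So the solution visits $M$ at arbitrarily large times.

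Let $I=[\liminf L,\limsup L]$ along the solution. We claim that $I\subset L(M)$. If $I$ is a point, this follows from compactness of $M$. Otherwise each interior value of $I$ is reached from below at some time. At that time $\dot L\ge0$, so the solution is in $M$. This proves the claim, since $L(M)$ is closed.

The sets $L(M_w)$ lie within $C\kappa\delta$ of the numbers $\kappa w$, so they are disjoint for small $\delta$. Being connected, $I$ lies in one of them. As $L=\kappa U+O(\kappa\delta)$, the first assertions follow.

Now let $Z_w$ be finite. Then $M_w$ consists of a fixed number of pieces of diameter $o(1)$. By (\ref{eqn:inM}), $L$ varies by $o(\kappa\delta)$ on each piece. Hence $I$ has length $o(\kappa\delta)=o(\Lambda)$.

Around the projection to $\T$ of each point of $Z_w$, take a closed embedded ball of fixed radius $2\rho$ containing no other critical point of $V$. When $\theta$ is in the shell between radii $\rho$ and $2\rho$, we have $|\nabla U|\ge c$. By (\ref{eqn:outM}), crossing the shell lowers $L$ by at least $c\rho\Lambda$. For small $\delta$ this exceeds the length of $I$, so it cannot happen at late times. At a late visit to $M_w$ the phase is inside one of the shells, and it then stays in that ball forever. The solution is thus bounded on the cover, and it converges.
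\end{proof}

Lemma \ref{lem:level} settles the graphs for which $Z$ is finite. We turn to $G=K_N$, where
\[
V=\frac{N-N^2R^2}8,\qquad R=\frac1N\Big|\sum_je^{2i\theta_j}\Big|.
\]
At a critical point with $R>0$, the numbers $e^{2i\theta_j}$ are pairwise equal or opposite. There are finitely many such points, and they have $R\ge1/N$. The only other critical value is $w_0=N/8$, and its critical set is the incoherent set
\[
\Zi=\{R=0,\ r=0\}.
\]
This set is finite for $N\le3$ and infinite for $N\ge4$. The next three lemmas assume that $G=K_N$ with $N\ge4$. They show that solutions of level $w_0$ stay near $\Zi$, move slowly, and form a null set.

\begin{lem}\label{lem:near}
For each $\eta>0$ there is $\delta_0=\delta_0(N,\beta,\eta)>0$ such that, if $\delta\le\delta_0$, every solution of level $w_0$ stays within $\eta$ of $\Zi$ for large $t$.
\end{lem}

\begin{proof}
For large $t$ we have $|r|^2/2-N^2R^2/8=U-w_0=O(\delta)$. By compactness it is enough to show, for each fixed $\eta<1/N$ and all small $\delta$, that $R\le\eta$ for large $t$.

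Suppose not. Then there is a sequence of parameters with $\delta\to0$, and for each a piece of solution on an interval $[t_0,t_1]$, as follows. Its endpoints are in $M_{w_0}$, its interior is outside $M$, it has $U=w_0+O(\delta)$ throughout, and $R$ reaches $\eta$ on it. Each piece crosses the set $\{\eta/2\le R\le\eta\}$, which contains no critical point. By (\ref{eqn:outM}),
\begin{equation}
L(t_0)-L(t_1)\ge c_\eta\Lambda
\label{eqn:cost}
\end{equation}
with $c_\eta>0$ fixed along the sequence.

If $\alpha>\kappa$, the left side is $o(\kappa\delta)=o(\Lambda)$ by (\ref{eqn:inM}), which is impossible. So we may assume $\alpha\le\kappa$. Then
\begin{equation}
L(t_0)-L(t_1)=o(\kappa\delta)+\sum_ef_e\big[s(\phi_e,k_e)\big]_{t_0}^{t_1}.
\label{eqn:gain}
\end{equation}
In particular $\int_{t_0}^{t_1}D\,dt\le C\kappa\delta$. Outside $M$,
\[
D\ge\sqrt\mu|r|\cdot\tfrac14\sqrt\mu\,\delta^\sigma=\tfrac14\kappa\delta^\sigma|\dot k|.
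\]
Hence $k$ moves by at most $C\delta^{1-\sigma}$ on $[t_0,t_1]$. Along a subsequence the endpoints converge to points $(\theta^0,k^*)$ and $(\theta^1,k^*)$ of $\Zi$ with the same $k^*$.

The pieces leave a fixed neighborhood of $\theta^0$, and $U(\theta(t),k^*)=w_0+o(1)$ on them. So every small sphere around $\theta^0$ contains a point where $U(\cdot,k^*)=w_0$. The critical point $\theta^0$ of $U(\cdot,k^*)$ is therefore not a strict local minimum. Its Hessian is the graph Laplacian with weights $(k_e^*)^2$, which must then be singular on ${\bf 1}^\perp$. Thus $k^*$ vanishes on all edges of some cut.

At both $\theta^0$ and $\theta^1$ we have $\cos\phi=k^*$, so the phase differences across this cut are odd multiples of $\pi/2$. Since the graph is complete, all phase differences lie in $\frac\pi2\mathbb Z$. By (\ref{eqn:szero}), the right side of (\ref{eqn:gain}) is $o(\kappa\delta)=o(\Lambda)$. This contradicts (\ref{eqn:cost}).
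\end{proof}

We next need the Hessian of $U$ on ${\bf 1}^\perp\times\R^E$. As in \cite{B}, it has the block form
\[
\HH=\begin{pmatrix}A&B_s\\B_s^T&I\end{pmatrix},\qquad A=B\diag(k\cos\phi)B^T,\qquad B_s=B\diag(\sin\phi).
\]
The matrix $\Gamma_{ij}=\cos2(\theta_i-\theta_j)$ is positive semidefinite, with rank at most two and trace $N$. On $\Zi$ we have $\Gamma{\bf 1}=0$, so the Laplacian with weights $\cos2\phi_e$ is $-\Gamma$. As operators on ${\bf 1}^\perp$, therefore,
\begin{equation}
A=\tfrac12(N-\Gamma),\qquad B_sB_s^T=\tfrac12(N+\Gamma)\qquad\text{on }\Zi.
\label{eqn:spec}
\end{equation}
Here $A\ge0$, and all its eigenvalues except the smallest are at least $N/4\ge1$. The smallest eigenvalue can vanish. For this reason the phases need not follow the couplings adiabatically, even when $\alpha\ll\kappa$, and the next lemma requires some care.

\begin{lem}\label{lem:slow}
There is $C_1=C_1(N)$ with the following property. If $\eta$ is small, $\delta\le\eta$, and a solution stays within $\eta$ of $\Zi$ for $t\ge0$, then $|\dot\theta|+|\dot k|\le C_1\eta^{1/4}m$ for large $t$.
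\end{lem}

\begin{proof}
The velocities $y=\dot\theta$ and $z=\dot k$ satisfy $|y|\le C\kappa\eta$, $|z|\le C\alpha\eta$, and
\[
\dot y=-\kappa(Ay+B_sz),\qquad \dot z=-\alpha(B_s^Ty+z).
\]
If $\alpha>\kappa$, the second equation gives $\limsup|z|\le C\kappa\eta$, and we are done.

Let $\alpha\le\kappa$, and let $a(t)$ be the smallest eigenvalue of $A$. By (\ref{eqn:spec}), $a\ge-C\eta$, the other eigenvalues are at least $1/2$, and $B_sB_s^T\ge I$. Also $A=B\diag(k^2)B^T+O(\eta)$. So $a$ varies by at most $C\eta$ on any time interval of length $1/\alpha$. Consider a time $t\ge1/\alpha$.

{\em Step 1.} Suppose $a(t)\ge\eta^{1/2}$. On $[t-1/\alpha,t]$ we have $\frac d{dt}|y|\le-\frac12\kappa\eta^{1/2}|y|+C\kappa\alpha\eta$. Using $e^{-x}\le1/x$, we get
\begin{equation}
|y(t)|\le C\kappa\eta\,e^{-\kappa\eta^{1/2}/(2\alpha)}+C\alpha\eta^{1/2}\le C\alpha\eta^{1/2}.
\label{eqn:step1}
\end{equation}

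{\em Step 2.} Suppose $a(t)<\eta^{1/2}$. On $[t-1/\alpha,t]$ we have $|a|\le2\eta^{1/2}$. The spectral gap gives a smooth unit eigenvector $n$ for $a$, with
\[
|\dot n|+|\dot a|+|\dot B_s|\le C(|y|+|z|)\le C\kappa\eta.
\]
Write $y=pn+q$ with $q\perp n$, and put $\zeta=n\cdot B_sz$. Then
\begin{equation}
\dot p=-\kappa(ap+\zeta)+\dot n\cdot q,\qquad \frac d{dt}|q|\le-\frac\kappa2|q|+C\kappa\eta|p|+C\kappa\alpha\eta.
\label{eqn:pq}
\end{equation}
In particular $|\dot p|\le2\kappa\eta^{1/2}|p|+C\kappa\eta|q|+C\kappa\alpha\eta$. For small $\eta$ it follows that, almost everywhere,
\[
\frac d{dt}\big(|q|-\eta^{1/2}|p|\big)\le-\frac\kappa4\big(|q|-\eta^{1/2}|p|\big)+C\kappa\alpha\eta.
\]
Integrating as in Step 1 gives
\begin{equation}
|q(t)|\le\eta^{1/2}|p(t)|+C\alpha\eta.
\label{eqn:step2}
\end{equation}

{\em Step 3.} Put $p_0=\alpha\eta^{1/4}$, and let $\mathcal T$ be the open set of times $t>1/\alpha$ with $a<\eta^{1/2}$ and $|p|>p_0$. At all other times $t>1/\alpha$, (\ref{eqn:step1}) and (\ref{eqn:step2}) give $|y|\le2p_0$. At an endpoint $t>1/\alpha$ of a component of $\mathcal T$ we have $|y|\ge p_0$. Then (\ref{eqn:step1}) forces $a<\eta^{1/2}$, and so $|p|=p_0$.

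On a component, choose the sign of $n$ so that $p>0$. There
\[
|q|+|z|\le C\eta^{1/2}p,\qquad |\dot n|+|\dot a|+|\dot B_s|\le Cp,\qquad |\dot p|\le C\kappa p.
\]
The bounded function $\Psi=\zeta+p_0a$ satisfies
\[
\dot\Psi\le-\alpha p\,|B_s^Tn|^2+C\alpha(|q|+|z|)+Cp|z|+Cp_0p\le-\tfrac12\alpha p.
\]
Hence every component is bounded. Let $(t_1,t_2)$ be a component with $t_1>1/\alpha$. At its endpoints (\ref{eqn:pq}) reads $\dot p=-\kappa\Psi+O(p_0^2)$, and $\dot p(t_1)\ge0\ge\dot p(t_2)$. Therefore
\[
\tfrac12\kappa\alpha\int_{t_1}^{t_2}p\,dt\le\kappa\big(\Psi(t_1)-\Psi(t_2)\big)\le Cp_0^2\le C\alpha p_0.
\]
On this component, then, $p\le p_0+C\kappa\int_{t_1}^{t_2}p\,dt\le Cp_0$. So $|y|\le Cp_0$ for all large $t$.
\end{proof}

The volume argument of Ha and Ryoo \cite{HR} does not apply directly, because (\ref{eqn:grad}) contracts phase volume near $\Zi$. We apply their idea to $(N-1)$-dimensional slices instead. An invariant cone prevents the slices from folding, as in the theory of inertial manifolds \cite{MS}.

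\begin{lem}\label{lem:null}
Let $\mathcal W$ be the set of initial points whose solutions stay within $\eta$ of $\Zi$, and satisfy $|\dot\theta|+|\dot k|\le C_1\eta^{1/4}m$, for all $t\ge0$. If $\eta$ is small, depending only on $N$, then $\mathcal W$ has measure zero.
\end{lem}

\begin{proof}
Write tangent vectors as $v=(y,z)$. By (\ref{eqn:spec}),
\[
v\cdot\HH v=|z+B_s^Ty|^2-y\cdot\Gamma y\qquad\text{on }\Zi.
\]
Since $\Gamma\ne0$, compactness gives $\nu=\nu(N)>0$ such that $-\HH$ has an eigenvalue at least $\nu$ at all points near $\Zi$. Put
\[
\varepsilon=\min\Big(\frac12,\frac\nu{4N}\Big),\qquad P=\diag(\kappa I,\alpha I),\qquad Q=\varepsilon mP^{-1}-\HH.
\]
The norm of $Q$ is bounded independently of $\alpha$ and $\kappa$. On $\Zi$ we have $v\cdot Qv\le-|z|^2/2$ if $y=0$. If $z=-B_s^Ty$, then $|z|\ge|y|$, and so $v\cdot Qv\ge\varepsilon|y|^2$ whether $m=\kappa$ or $m=\alpha$.

Thus $Q$ is uniformly negative on one subspace and uniformly positive on a complementary one. This persists under small changes of $\HH$ and $B_s$. By the min-max principle $Q$ then has exactly $N-1$ positive eigenvalues, and
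\begin{equation}
|Qv|\ge c|v|,\qquad v\cdot Qv\le C|y|^2,\qquad v\cdot Qv\le0\ \Longrightarrow\ |v|\le C|z+B_s^Ty|.
\label{eqn:Q}
\end{equation}
The variational equation is $\dot v=-P\HH v=PQv-\varepsilon mv$. Along solutions in $\mathcal W$ we have $|\dot Q|\le C\eta^{1/4}m$. Since $P\ge mI$, for small $\eta$ we obtain
\begin{equation}
\frac d{dt}(v\cdot Qv)+2\varepsilon m\,v\cdot Qv=2\,Qv\cdot PQv+v\cdot\dot Qv\ge m|Qv|^2.
\label{eqn:cone}
\end{equation}
The difference $v$ of two lifted solutions in $\mathcal W$ obeys the same linear equation, with $\HH$ averaged over the segment joining them. Hence there is a small $\rho=\rho(N)>0$ such that all of the above holds for this difference while $|v|\le\rho$. Here $B_s$ is evaluated along either solution.

Use $(\theta,r)$ as coordinates and fix $r_0$. Let $\Sigma=\{\theta:(\theta,r_0)\in\mathcal W\}$, a compact set. Let $\Theta_t:\T\to\T$ send $\theta$ to the phase at time $t$ of the solution starting from $(\theta,r_0)$.

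{\em The map $\Theta_T$ is injective on $\Sigma$.} Suppose two solutions from $\Sigma$ have the same phase at time $T$. Lift them so that their difference has $y(T)=0$. Then $|v(T)|\le C\eta$, and $v\cdot Qv\le0$ at time $T$. By (\ref{eqn:cone}), $v\cdot Qv\le0$ persists backward in time while $|v|\le\rho$. Let $r_1,r_2$ be the values of $r$ along the two solutions. Taylor's formula gives $|z+B_s^Ty|\le|r_1-r_2|+C|v|^2$. As $\rho$ is small, (\ref{eqn:Q}) yields
\[
|v|\le C|r_1-r_2|\le C\eta<\rho.
\]
So this estimate continues back to $t=0$. There $r_1=r_2$, and hence $v=0$.

{\em The Jacobian of $\Theta_t$ tends to infinity uniformly on $\Sigma$.} Let $v_1,\dots,v_{N-1}$ solve the variational equation with initial values $(y_i,-B_s^Ty_i)$, where the $y_i$ form an orthonormal basis of ${\bf 1}^\perp$. These initial values span the tangent space of $\{r=r_0\}$. The matrix $\mathcal G_{ij}=v_i\cdot Qv_j$ satisfies $\mathcal G(0)\ge cI$, and it stays positive definite by (\ref{eqn:cone}). The trace of a positive semidefinite matrix is at least its largest eigenvalue, so (\ref{eqn:cone}) also gives
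\[
\frac d{dt}\log\det\mathcal G\ge-2\varepsilon m(N-1)+m\max_{0\ne v\in\operatorname{span}\{v_i\}}\frac{|Qv|^2}{v\cdot Qv}.
\]
Since $Q$ is positive on this span, the span projects isomorphically onto the positive spectral subspace of $Q$. Choose $v$ projecting to a unit eigenvector for the largest eigenvalue $\nu_1$ of $Q$. Then $|Qv|^2\ge\nu_1^2$ and $0<v\cdot Qv\le\nu_1$. Also $\nu_1\ge\nu$, because $Q\ge-\HH$. Hence $\det\mathcal G\ge ce^{m\nu t/2}$. The middle inequality in (\ref{eqn:Q}) gives $\det\mathcal G\le C(\det d\Theta_t)^2$, which proves the claim.

The torus has finite volume, so the area formula shows that $\Sigma$ is null. Fubini's theorem completes the proof.
\end{proof}

It remains to see how close $4/\pi$ is to the best constant. We construct solutions in which two nearly rigid clusters rotate past each other.

\begin{lem}\label{lem:drift}
Let $G$ be any connected graph, and fix $\mu$ and $\omega$. Suppose that a set $S$ of $n$ vertices and its complement both induce connected subgraphs, and that
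\begin{equation}
|\omega(S)|>\beta_*\sqrt{\mu\,|\partial S|\,n(N-n)/N}.
\label{eqn:drift}
\end{equation}
Then for all small $\alpha$, (\ref{eqn:Hebb}) has a periodic orbit on which $S$ rotates relative to its complement. The mean rate of rotation has a nonzero limit as $\alpha\to0$. If $G=K_N$ and $n=1$, the orbit is asymptotically stable.
\end{lem}

\begin{proof}
By rescaling and reflection we may take $\mu=1$ and $\omega(S)>0$. Put $\ell=|\partial S|$ and $b=N/(n(N-n))$, and orient the cut edges out of $S$. Modulo rotation, write $\theta=u{\bf 1}_S+\alpha W$, where $W$ has mean zero on $S$ and on its complement. Let $\Pi$ be the orthogonal projection onto such vectors, and put $W_e=(B^TW)_e$. We use the variables $\gamma$ on the cut edges and $k$ on the inner edges, and split $B$ into $B_\partial$ and $B_{\rm in}$ accordingly. The equations become
\begin{gather*}
\dot u=b\Big(\omega(S)-\sum_{\partial S}\gamma_e\sin(u+\alpha W_e)\Big),\qquad
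\dot\gamma_e=\cos(u+\alpha W_e)-\alpha\gamma_e,\\
\dot k_e=\alpha(\cos\alpha W_e-k_e),\qquad
\alpha\dot W=\Pi\big(\omega-B_\partial(\gamma_e\sin(u+\alpha W_e))\big)-B_{\rm in}\Big(k_e\frac{\sin\alpha W_e}\alpha\Big).
\end{gather*}
We work on the quotient by the free symmetry $(u,\gamma)\mapsto(u+\pi,-\gamma)$.

At $\alpha=0$ the right side of the $W$ equation is affine in $W$. Its linear part $-B_{\rm in}\diag(k)B_{\rm in}^T$ is negative definite on the range of $\Pi$ for $k$ near ${\bf 1}$. By Fenichel's theorem \cite{Fen}, over any compact set of such $(u,\gamma,k)$ its zero set persists, for small $\alpha$, as a locally invariant, exponentially attracting graph $W=W(u,\gamma,k,\alpha)$. This graph is $C^3$ in all its arguments. We restrict the flow to it.

{\em The limiting orbit.} Write $\gamma_e=g/\sqrt{b\ell}+\xi_e$ with $\sum\xi_e=0$, and use the time $\tau=\sqrt{b\ell}\,t$. At $\alpha=0$ the variables $\xi$ and $k$ are constant, and
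\[
\frac{du}{d\tau}=p:=\Delta-g\sin u,\qquad\frac{dg}{d\tau}=\cos u,\qquad \Delta=\omega(S)\sqrt{b/\ell}>\beta_*.
\]
The odd function $F$ in (\ref{eqn:Dawson}) satisfies $F'=1-gF$. At any positive zero of $F'$ we have $F''=-F<0$. So $F'>0$ between the minimum and the maximum of $F$. Since $\Delta\max F>1$, the relation
\[
\Delta F(g)=\sin u
\]
defines on this branch a smooth odd function $g(u)$ with $g(u+\pi)=-g(u)$. Along it $p=\Delta F'(g)>0$ and $dg/du=\cos u/p$, so it is an orbit. The linearized equation has the solution
\[
Y(u)=\exp\int_{-\pi/2}^u\frac{\sin x\cos x}{p(x)^2}\,dx,
\]
and $Y(\pi/2)=1$ because $p$ is even.

{\em Persistence.} Consider the passage from $u=-\pi/2$ to $u=\pi/2$, followed by the symmetry. This return map acts on $(g,\xi,k)$. At $\alpha=0$ it fixes $(g(-\pi/2),0,{\bf 1})$, with derivative $\diag(-1,-I,I)$. It changes $k$ by $\alpha[T({\bf 1}-k)+O(\alpha)]$, where $T>0$ is the passage time at $\alpha=0$. Divide the fixed point equation for $k$ by $\alpha$. The resulting system has the invertible derivative $\diag(-2,-2I,-TI)$ at $\alpha=0$. The implicit function theorem gives a periodic orbit within $O(\alpha)$ of the limiting one.

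{\em Stability.} Let $G=K_N$ and $n=1$, so that $\ell=N-1$ and $b\ell=N$. Index the cut edges by the vertices $j\notin S$, so that $W_e=-W_j$. Put $\epsilon=\alpha/\sqrt N$ and $\tilde\omega=\Pi\omega$. At $\alpha=0$ and $k={\bf 1}$ we have $W=(\tilde\omega+\xi\sin u)/\ell$. Up to errors that are $O(\epsilon^2)$ in $C^1$, the reduced equations are
\[
\frac{du}{d\tau}=p+\epsilon b\,(\xi\cdot W)\cos u,\quad
\frac{dg}{d\tau}=\cos u-\epsilon g,\quad
\frac{d\xi}{d\tau}=\epsilon(W\sin u-\xi),\quad
\frac{dk}{d\tau}=\epsilon({\bf 1}-k).
\]
On the periodic orbit $\xi$ and $k-{\bf 1}$ are $O(\epsilon)$, so $dg/du=(\cos u-\epsilon g)/p+O(\epsilon^2)$. Along the orbit this gives
\[
\frac\partial{\partial g}\,\frac{\cos u-\epsilon g}{p}=-\frac d{du}\Big(\log p+\frac{g^2}2\Big)-\epsilon\,\frac{1+g^2}p+O(\epsilon^2).
\]
The first term on the right integrates to zero, because $p$ and $g^2$ each take the same value at $u=\pm\pi/2$. Integrating the variational equations with $u$ as time, we find that the return map has derivative
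\[
\begin{pmatrix}-I+\epsilon K&O(\epsilon)\\0&(1-\alpha T)I\end{pmatrix}+O(\epsilon^2),\qquad
K=\begin{pmatrix}d_1&c_1\tilde\omega^T\\-c_2\tilde\omega&d_2I\end{pmatrix}.
\]
Here $K$ acts on $(g,\xi)$. With integrals over $[-\pi/2,\pi/2]$ along the limiting orbit,
\[
d_1=\int\frac{1+g^2}p,\qquad d_2=\int\frac{1-\ell^{-1}\sin^2u}p,\qquad
c_1=\frac b\ell\int\frac{\cos^2u}{Yp^2},\qquad c_2=\frac1\ell\int\frac{Y\sin^2u}{p^2}.
\]
All four numbers are positive. The symmetric part of $\diag(c_2,c_1I)K$ is $\diag(c_2d_1,c_1d_2I)$, which is positive definite. So each eigenvalue $\chi$ of $K$ has positive real part. The multipliers are $-1+\epsilon\chi+o(\epsilon)$ and $1-\alpha T+o(\epsilon)$, and they lie inside the unit circle for small $\alpha$. Since the invariant graph attracts, the orbit is asymptotically stable. For $N=2$ the same computation applies with $W$, $\xi$ and $k$ absent.
\end{proof}

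We can now assemble the main theorem.

\begin{thm}\label{thm:main}
Let $G$ be connected, let $\alpha,\mu>0$, and let $\sum\omega_i=0$. The fixed points of (\ref{eqn:Hebb}) and (\ref{eqn:Kur}) correspond as in Observation \ref{obs}, with the same index and the same nonlinear stability. For each $0<\beta<4/\pi$ there are $c,C>0$, depending only on $G$ and $\beta$, such that the following hold.
\begin{itemize}
\item[(a)] If $G=K_N$ and $\|\omega\|\le\min(\beta\sqrt{\mu/N},\,c\mu/\alpha)$, then (\ref{eqn:Kur}) has an exponentially stable fixed point $\psi^*$. For Lebesgue almost every $(\theta(0),\gamma(0))$, the solution of (\ref{eqn:Hebb}) converges to one of the $2^{N-1}$ fixed points over $\psi^*$.
\item[(b)] Suppose that (\ref{eqn:Kur}) with $\omega=0$ has finitely many fixed points in $\T$. If $\|\omega\|\le\min(\beta\sqrt{\mu/\lambda},\,c\mu/\alpha)$, then every solution of (\ref{eqn:Hebb}) converges to a fixed point. For almost every solution, the limit lies over a classical fixed point with no positive eigenvalue.
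\item[(c)] On any connected graph, if $\|\omega\|\le\beta\sqrt{\mu/\lambda}$, then every solution satisfies
\[
\limsup_{T\to\infty}\frac1T\int_0^T|\dot\theta|^2\,dt\le C\alpha^2.
\]
\item[(d)] Let $G=K_N$, and fix $\mu$ and $\omega$ with $\max_i|\omega_i|>\beta_*(N-1)\sqrt{\mu/N}$. For all small $\alpha$, a nonempty open set of solutions fails to lock. Consequently, for every $N\ge2$, statement (a) is false for $\beta>\beta_*$, whatever the value of $c$.
\end{itemize}
\end{thm}

\begin{proof}
For (c), take $\delta=\beta\sqrt{\mu/\lambda}/\kappa$ and average Lemma \ref{lem:L} in time. The function $L$ is bounded, and $\Lambda^2\delta^2\le\mu\delta^2\le C\alpha^2$.

For (a) and (b), take $\delta=\min(c,\beta\sqrt{\mu/\lambda}/\kappa)$ with $c$ small. Then (\ref{eqn:delta}) holds. In case (b) the set $Z$ is finite, so every solution converges by Lemma \ref{lem:level}. Almost no solution converges to a fixed point with a positive eigenvalue, and Observation \ref{obs} completes the proof of (b).

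In case (a) with $N\ge4$, choose $\eta$ small enough for Lemmas \ref{lem:slow} and \ref{lem:null}, and then choose $c\le\min(\eta,\delta_0)$. By Lemmas \ref{lem:near} and \ref{lem:slow}, each solution of level $w_0$ is in $\mathcal W$ at some integer time. These solutions therefore form a null set. All other solutions, and all solutions when $N\le3$, converge by Lemma \ref{lem:level} to a fixed point within $o(1)$ of $Z$.

The Hessian of $V$ has a negative direction at each critical point with $R<1$. If $R=0$, the Hessian is $-\Gamma$. Otherwise the doubled angles form two antipodal groups, and rotating one group gives a negative direction. For small $c$, nearby fixed points thus have a positive eigenvalue, and they attract a null set. The remaining critical points are the $2^{N-1}$ nondegenerate minima with $R=1$. Near each, the fixed point equations $r=0$, $\nabla V=\omega/\kappa$ have exactly one solution, and it is exponentially stable. Since $V$ is $\pi$-periodic in each angle, these solutions all lie over one point $\psi^*$. This proves (a).

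The first assertion of (d) is Lemma \ref{lem:drift} with $n=1$. For the second, take $\omega=x(N-1,-1,\dots,-1)$ with $\beta_*<x\sqrt{N/\mu}\le\beta$. Then $\|\omega\|=x$ and $\max|\omega_i-\omega_j|=Nx$. The hypothesis of (a) holds for small $\alpha$, and its conclusion fails.
\end{proof}

\begin{remark}
The words ``almost every'' cannot be removed from (a). Here is a Hebbian version, on $K_4$, of an example in \cite{HR}; it is a two-cluster solution of the kind studied in \cite{Ber}. Take $\theta_1=\theta_2-\pi/2=\Omega t/2$, $\theta_3=\theta_4-\pi/2=-\Omega t/2$, $\gamma_{12}=\gamma_{34}=0$, and
\[
\gamma_{ij}=\mu\,\frac{\alpha\cos(\theta_i-\theta_j)+\Omega\sin(\theta_i-\theta_j)}{\alpha^2+\Omega^2}\qquad(i\le2<j).
\]
This solves (\ref{eqn:Hebb}) with $\omega_1=\omega_2=-\omega_3=-\omega_4=\Omega/2+\mu\Omega/(\alpha^2+\Omega^2)$. These frequencies tend to zero with $\Omega$.

Part (b) covers all trees, where the classical fixed points with $\omega=0$ have all phase differences in $\pi\mathbb Z$. It also covers cycles whose length is not divisible by four. At a fixed point on a cycle, some $j$ consecutive phase differences (in any positions) equal $\pi-x$ and the rest equal $x$. They must satisfy $(N-2j)x+j\pi\in2\pi\mathbb Z$, which leaves finitely many $x$ modulo $2\pi$ unless $N=2j$ with $j$ even.

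The scale $\sqrt{\mu/\lambda}$ in (c), and in (b) when it applies, is optimal up to a universal factor on every $2$-connected graph. Take a vertex of maximal degree $d$ and put $x=\beta_*\sqrt{\mu/d}$. Give this vertex the frequency $dx$, its neighbors the frequency $-x$, and all other vertices the frequency zero. Then (\ref{eqn:drift}) holds, while $\|\omega\|=x\le\sqrt2\beta_*\sqrt{\mu/\lambda}$ because $\lambda\le2d$.
\end{remark}

\section{Numerics}

We evaluate the thresholds for the example simulated in \cite{B}, namely $G=K_3$ with $\mu=1$. We report no new simulations. Here $\lambda=3$ and $\|\omega\|=\frac12\max|\omega_i|$, so the level sets of $\|\omega\|$ in the mean-zero plane are regular hexagons. For fixed $\omega$ and all sufficiently small $\alpha$, Theorem \ref{thm:main} gives the following.
\begin{center}
\begin{tabular}{l|l}
Frequencies & Behavior\\\hline
$\max|\omega_i|<8/(\pi\sqrt3)=1.470\ldots$ & every solution locks\\
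$\max|\omega_i|>2\beta_*/\sqrt3=1.509\ldots$ & a stable drifting orbit exists
\end{tabular}
\end{center}
The two hexagons differ in size by less than $2.7\%$, and neither depends on $\alpha$. By Observation \ref{obs}, the region in which a stable fixed point exists grows in proportion to $1/\alpha$. Thus each frequency vector outside the larger hexagon gives both stable locking and stable drift once $\alpha$ is small enough.

The non-locking simulation in \cite{B} uses $\omega=(3,3,-6)/\sqrt6$, for which $\max|\omega_i|=2.449\ldots$. It shows two locked oscillators, a drifting third, and two periodically varying couplings. This is the form of the orbit in Lemma \ref{lem:drift}. The comparison is only qualitative, since we have not shown that the value $\alpha=0.3$ used there is small enough for the lemma.

\section{Conclusions}

Under condition (\ref{eqn:cond}), the classical Kuramoto model determines where Hebbian solutions end up. This holds for almost every solution on the complete graph, and for every solution on graphs whose classical model with identical frequencies has finitely many fixed points. When the damping is small, the governing frequency scale is $\sqrt\mu$ rather than $\mu/\alpha$.

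Three questions remain open. We have not found the exact constant for $K_N$, which lies between $4/\pi$ and $\beta_*$. The constant $c$ comes from compactness, and we have not estimated its dependence on the graph. Finally, for graphs other than $K_N$ that have continua of classical fixed points, our global result is limited to the mean-square bound in Theorem \ref{thm:main}(c).

\end{document}
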